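\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the change-point threshold in distance covariance screening: False discoveries, sure screening, and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance screening for categorical data needs a cutoff. A recent proposal takes it to be the change-point of a two-piece linear fit to the sorted statistics, a rule that existing consistency results do not cover. We determine what the least squares change-point selects. First, we show that it has a hidden false discovery level of $1/3$. Suppose at most one fifth of the features are relevant, and both a signal-to-noise ratio and the effective number of signals diverge. Then the false discovery rate is asymptotically at most $1/3$, for any numbers of categories and any dependence among features, and it tends to zero if only the top two thirds of the selection are kept. Second, in the same regime, the level is attained: $s$ equal signals lead to about $3s/2$ selections. In sparse models, almost all signals are retained if the ratio of the largest to the smallest squared distance covariance stays bounded away from $4$ from below, and $4$ cannot be increased. Finally, for sparse models with independent noise features having a fixed common distribution, we find a sharp threshold below which the rule selects a positive fraction of all features, almost all of them irrelevant.
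\end{abstract}

\section{Introduction}
Screening reduces a long list of candidate features to a short one by ranking them according to their association with a response \cite{FanLv}. For categorical data, such as genotypes or survey responses, the ranking can be based on Pearson's Chi-squared statistic \cite{Huang} or on distance covariance \cite{Zhang24}. In either case one must decide where to cut the list. Zhang (2024) proposed to sort the distance covariances, fit a two-piece linear model, and cut at the change-point. The rule needs no tuning, and it has since been applied to distance correlation screening of survey data \cite{Zhang26}. However, the consistency theorems in both papers concern a suitably chosen deterministic threshold, and the change-point rule is supported only by simulations. We ask what this rule estimates. We first recall the statistics and the rule.

Let $Y\in\{1,\dots,J\}$ be the response and $X_k\in\{1,\dots,I_k\}$, $1\le k\le K$, be the features, where $K\ge5$. Let $\pi^{(k)}_{ij}=P(X_k=i,Y=j)$. The squared distance covariance of $X_k$ and $Y$ is, up to a constant \cite{Zhang19,USP},
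\[
\Delta_k=\sum_{i=1}^{I_k}\sum_{j=1}^{J}\left(\pi^{(k)}_{ij}-\pi^{(k)}_{i+}\pi^{(k)}_{+j}\right)^2 .
\]
Its maximum likelihood estimate $\widehat\Delta_k$ uses the sample proportions from $n$ i.i.d.\ observations. The true model is $S_T=\{k:\Delta_k>0\}$, with size $s\ge1$. Let $T_k=n\widehat\Delta_k$, and let $y_1\ge\dots\ge y_K$ be these scores in decreasing order, with ties broken arbitrarily. We take the two-piece model to be the continuous broken line in the rank, which is the model fitted by the R package \textit{segmented} \cite{Muggeo} used in \cite{Zhang24,Zhang26}. Thus
\begin{equation}\label{rss}
\mathrm{RSS}(\tau)=\min_{a,b,c}\sum_{r=1}^{K}\{y_r-a-br-c(\tau-r)_+\}^2,\qquad 2\le\tau\le K-1 .
\end{equation}
Let $\widehat\tau$ be a global minimizer and $m=\lfloor\widehat\tau\rfloor$. The rule selects the set $\widehat S$ of the $m$ top-ranked features. We also consider the trimmed set $\widehat S^\circ$ of the top
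\[
m^\circ=\lfloor(2m+1)/3\rfloor
\]
features, where $m^\circ$ is the integer nearest to $2m/3$. The false discovery proportion of a set $S$ is $\FDP(S)=|S\setminus S_T|/|S|$.

Elbow rules go back to the scree test \cite{Cattell}, and automatic versions appear in \cite{Salvador,ZhuGhodsi,Klusowski}. It has been observed that a long flat tail moves a fitted elbow \cite{Salvador,Martino}. The classical theory of broken-line regression \cite{Hinkley,Feder} assumes a broken-line mean and independent errors, and sorted statistics have neither. Screening thresholds with error control are available through knockoffs or sample splitting \cite{Liu,Guo}, but these are different procedures. To our knowledge, no error rate or limit has been established for the rule \eqref{rss}.

We show that $m$ does not in general estimate $s$. With strong signals of comparable size it estimates three times their signal-weighted mean rank, and with weak sparse signals it estimates a multiple of $K$ that depends only on the null distribution. Section 2 proves a deterministic inequality behind the level $1/3$ and derives finite-sample bounds for $\widehat S$ and $\widehat S^\circ$. Section 3 studies the selected model size and sure screening. Section 4 establishes the phase transition, and Section 5 discusses limitations and extensions.

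\section{False discoveries of the change-point rule}
We first rewrite the criterion. Let $h_\tau(r)=(\tau-r)_+$, and let $\bH$ be the orthogonal projection of $\mathbb R^K$ onto the complement of the affine sequences. For $x\in\mathbb R^K$, define
\[
u_\tau=\frac{\bH h_\tau}{\|\bH h_\tau\|},\qquad g_x(\tau)=\langle x,u_\tau\rangle ,
\]
where $\|\cdot\|$ is the Euclidean norm. This is the usual contrast for a kink \cite{Baranowski}. Since $\mathrm{RSS}(\tau)=\|\bH y\|^2-g_y(\tau)^2$, the change-point maximizes $|g_y|$. Let $L_j$ and $R_j$ be the separate least squares lines fitted to $y$ on the ranks $\{1,\dots,j\}$ and $\{j+1,\dots,K\}$.

Hudson (1966) showed that an optimal change-point lies either at a design point or where two such lines meet \cite{Hudson}. Lemma 1 combines this idea with the monotonicity of $y$ (see A.1 for the proof).

\begin{Lem}
Let $y_1\ge\dots\ge y_K\ge0$, let $\widehat\tau$ be any local minimizer of \eqref{rss}, and let $m=\lfloor\widehat\tau\rfloor$. Then
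\begin{equation}\label{bal}
\sum_{r=1}^{m}(3r-m-1)\,y_r\ge0 .
\end{equation}
If in addition $g_y(\widehat\tau)>0$ and $m\le K-2$, then $L_m(m+1)\le R_m(m)$.
\end{Lem}

In words, the center of mass of the selected scores lies at least one third of the way down the selected list. This limits the number of small scores that can be selected. Let
\[
M=\sum_{r=1}^m y_r,\qquad \omega=\frac1M\sum_{k\in\widehat S\setminus S_T}T_k ,
\]
so that $\omega$ is the share of the selected score carried by irrelevant features. We set $\omega=1$ if $M=0$. The next result involves no probability model.

\begin{Thm}
For any nonnegative scores, any set $S_T$, and any local minimizer of \eqref{rss},
\[
\FDP(\widehat S)\le\frac13+\frac1{3m}+\omega,\qquad \FDP(\widehat S^\circ)\le\sqrt{12\,\omega}.
\]
\end{Thm}
\begin{proof}
We may assume $M>0$. Fix an integer $0\le v\le m$, and let $\psi_r=I(r>v)+(v+1-2r)/m$. For $1\le j\le m$,
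\[
\sum_{r=1}^{j}\psi_r=(j-v)_++\frac{j(v-j)}{m}\ge0 .
\]
As $y$ is nonincreasing and nonnegative, summation by parts gives $\sum_{r\le m}\psi_ry_r\ge0$. Together with \eqref{bal}, this yields
\begin{equation}\label{tail}
\sum_{v<r\le m}y_r\ge\frac1m\Big\{2\sum_{r\le m}ry_r-(v+1)M\Big\}\ge\frac{2m-1-3v}{3m}\,M .
\end{equation}
Suppose $\widehat S$ contains $V$ irrelevant features. Their total score is at least the sum of the last $V$ selected scores. Taking $v=m-V$ in \eqref{tail} gives $\omega\ge V/m-1/3-1/(3m)$, which is the first claim.

Next suppose $\widehat S^\circ$ contains $V\ge1$ irrelevant features, and take $v=m^\circ-V$. By monotonicity, \eqref{tail}, and $3m^\circ\le2m+1$,
\[
\omega M\ge\sum_{v<r\le m^\circ}y_r\ge\frac{V}{m}\sum_{v<r\le m}y_r\ge\frac Vm\cdot\frac{3V-2}{3m}\,M\ge\frac{V^2}{3m^2}\,M .
\]
The second claim follows because $m\le2m^\circ$.
\end{proof}

To bound $\omega$, we need two more lemmas, which are proved in A.2 and A.3. Throughout, $C$ denotes an absolute constant that may change from line to line.

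\begin{Lem}
Let $x_1\ge\dots\ge x_K\ge0$ and $j=\lfloor\tau\rfloor$.
\begin{itemize}
\item[(a)] We have $\sum_r|u_\tau(r)|\le8\sqrt{\min(j,K+1-\tau)}$ and $|g_x(\tau)|\le10\,j^{-1/2}\sum_{r\le j}x_r$.
\item[(b)] If $x_r=0$ for $r>K/5$, then $g_x\ge0$ everywhere and $\max_\tau g_x(\tau)\ge\frac16\max_r\sqrt r\,x_r$.
\end{itemize}
\end{Lem}

\begin{Lem}
Let $\theta_k=n\Delta_k$. For all $n$, $I_k$, $J$ and $t>0$,
\[
P\big(|\sqrt{T_k}-\sqrt{\theta_k}|>3+3t\big)\le3e^{-t^2}.
\]
Consequently $E(T_k-\theta_k)^2\le C(1+\theta_k)$ for all $k$, and $ET_k^4\le C$ for $k\notin S_T$.
\end{Lem}

Let $\Delta_{(1)}\ge\dots\ge\Delta_{(K)}$ be the ordered population values, and write $\mu_r=n\Delta_{(r)}$. Define
\[
A=\max_r\sqrt r\,\mu_r,\qquad \Lambda=\frac{A}{\sqrt K},\qquad \nu=\frac{A^2}{\mu_1^2}.
\]
Here $\Lambda$ is a signal-to-noise ratio and $\nu$ is an effective number of signals. If all $s$ signals equal $\Delta$, then $\Lambda=n\Delta\sqrt{s/K}$ and $\nu=s$.

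\begin{Thm}
Suppose $s\le K/5$. For all $n$, all numbers of categories, and every joint distribution of $(X_1,\dots,X_K,Y)$,
\[
E\,\omega\le\frac C\Lambda,\qquad E\,\FDP(\widehat S)\le\frac13+\frac C\nu+\frac C\Lambda,\qquad E\,\FDP(\widehat S^\circ)\le\frac C{\sqrt\Lambda}.
\]
\end{Thm}
\begin{proof}
We may assume $\Lambda\ge1$. Let $e=y-\mu$. By the rearrangement inequality, sorting two vectors does not increase their Euclidean distance. Also $\sum_r\mu_r\le2A\sqrt s\le A\sqrt K$. Lemma 3 therefore gives
\begin{equation}\label{noise}
E\|e\|^2\le\sum_kE(T_k-\theta_k)^2\le C(K+A\sqrt K)\le CA^2/\Lambda .
\end{equation}
Hence the event $\mathcal E=\{\|e\|\le A/160\}$ fails with probability at most $C/\Lambda$.

Since $|g_y-g_\mu|\le\|e\|$, Lemma 2(b) shows that on $\mathcal E$ we have $g_y\ge-A/160$ everywhere and $\max g_y\ge A/8$. Thus $g_y(\widehat\tau)\ge A/8$, and Lemma 2(a) gives
\begin{equation}\label{mass}
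M\ge\sqrt m\,A/80 .
\end{equation}
By the Cauchy--Schwarz inequality, $\omega\le80A^{-1}(\sum_{k\notin S_T}T_k^2)^{1/2}$ on $\mathcal E$. The right side has mean at most $C/\Lambda$, which proves the first bound.

On $\mathcal E$ we also have $m\mu_1\ge M-\sqrt m\|e\|\ge\sqrt m\,A/160$, so that $m\ge\nu/160^2$. The other two bounds now follow from Theorem 1 and Jensen's inequality.
\end{proof}

Theorem 2 needs no lower bound on the weakest signal and no independence among features. The proof uses only nonnegativity and the second moment bound of Lemma 3, so it applies to any screening statistic with these two properties.

\section{Model size and sure screening}
In this section we show that the level $1/3$ is attained, and we identify when the rule retains the relevant features.

\subsection{Problem formulation}
We consider a sequence of models indexed by $n\to\infty$, in which $K$, $s$, the numbers of categories and the joint distribution may all vary. Define the signal-weighted mean rank and the signal ratio by
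\[
\bar r=\frac{\sum_{r\le s}r\Delta_{(r)}}{\sum_{r\le s}\Delta_{(r)}},\qquad \kappa=\frac{\Delta_{(1)}}{\Delta_{(s)}} .
\]
Note that $s/(2\kappa)\le\bar r\le(s+1)/2$. We work under two conditions:
\begin{itemize}
\item[(1)] $s\le K/5$.
\item[(2)] $\Lambda\to\infty$.
\end{itemize}
Condition (1) covers the proportions $5\%$ and $10\%$ simulated in \cite{Zhang24}. Condition (2) holds, for example, if $\Delta_{(s)}$ is bounded away from zero and $K=o(n^2s)$. Section 4 describes what happens without it.

\subsection{Theoretical results}
The following theorem is proved in A.4.

\begin{Thm}
Assume Conditions (1) and (2).
\begin{itemize}
\item[(a)] We have $m\le(3\bar r-1)\{1+o_P(1)\}$.
\item[(b)] If $\kappa=1$, then $P(|m-3s/2|\le1/2+\epsilon s)\to1$ for every $\epsilon>0$, and the symmetric difference of $\widehat S^\circ$ and $S_T$ has size $o_P(s)$. If $s\to\infty$, then $m/s\to3/2$ and $\FDP(\widehat S)\to1/3$ in probability. If $s$ is bounded, then $P(\widehat S^\circ=S_T)\to1$.
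\item[(c)] If $s\to\infty$, $s/K\to\rho$ and $\limsup\kappa<(2-3\rho)^2$, then $m/(3\bar r)\to1$ in probability and $|S_T\setminus\widehat S|=o_P(s)$. If also $n\Delta_{(s)}/\log K\to\infty$, then $P(S_T\subset\widehat S)\to1$.
\item[(d)] For every fixed $\kappa>4$ and $\rho\in[0,1/5]$, there are models satisfying (1) and (2), with binary variables, $K=n$, $s\to\infty$, $s/K\to\rho$ and constant $\Delta_{(s)}$, in which
\[
\frac ms\le\frac{3}{1+\sqrt\kappa}+o_P(1).
\]
In these models the rule misses a positive fraction of $S_T$.
\end{itemize}
\end{Thm}

The factor $3/2$ has a geometric explanation. With strong signals the right-hand line is essentially zero, so the left-hand line forms a triangle with base $[0,\widehat\tau]$. Least squares matches the center of mass of this triangle, $\widehat\tau/3$, to that of the signals, which is about $s/2$ when they are equal. Neither the signal strength nor the proportion $s/K$ enters this equation.

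Parts (c) and (d) show that $4$ is the sharp constant in sparse models, where $\rho=0$. On the scale of the unsquared distance covariance, sure screening can therefore fail once the relevant features differ by more than a factor of $2$, even if they are perfectly separated from the irrelevant ones.

\subsection{Comparison with published simulations}
The overshoot can be seen in Table 1 of \cite{Zhang24}. In Setting 3 there, $K=10{,}000$ and $s=1{,}000$. The reported sensitivities and specificities of $\widehat\Delta$ imply the following model sizes, up to rounding.
\begin{center}
\begin{tabular}{l|cccc}
\hline
$n$ & 25 & 50 & 75 & 100\\
\hline
relevant features selected & 339 & 634 & 870 & 965\\
irrelevant features selected & 351 & 162 & 171 & 216\\
total & 690 & 796 & 1041 & 1181\\
\hline
\end{tabular}
\end{center}
The selected size passes the true size and continues to grow, and the number of false discoveries increases from $n=50$ onward. These sample sizes are too small to show the limit, but the direction agrees with Theorem 3.

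\section{Phase transition in sparse models}
The sorted scores of the irrelevant features form a curve with an elbow of its own. When $\Lambda$ is bounded, this elbow competes with that of the signals. To describe the competition, we assume the following conditions:
\begin{itemize}
\item[(3)] $s/K\to0$.
\item[(4)] The response has a fixed distribution $q$, and all irrelevant features have the same fixed distribution $p$. Neither is a point mass.
\item[(5)] For all but $o(K^2)$ pairs of irrelevant features, $X_k$, $X_l$ and $Y$ are mutually independent.
\end{itemize}
Nothing further is assumed about the relevant features.

Under Condition (4), an irrelevant score converges in distribution to $\sum_{i,j}\lambda_i\lambda'_jZ_{ij}^2$. Here the $Z_{ij}$ are independent standard normal variables, and $\lambda_i$ and $\lambda'_j$ are the eigenvalues of $\mathrm{diag}(p)-pp^\top$ and $\mathrm{diag}(q)-qq^\top$. This is the uncentered form of the weighted Chi-squared law in \cite{Zhang24}. Let $F$ be its distribution function and $Q(x)=F^{-1}(1-x)$. Let $Q^\perp$ be the residual of $Q$ after projection onto the affine functions in $L^2(0,1)$. Define
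\[
\gamma(t)=\frac{\sqrt3}{\{t(1-t)\}^{3/2}}\int_0^t(t-x)Q^\perp(x)\,dx,\qquad \gamma_*=\max_{0<t<1}|\gamma(t)| .
\]
We show in A.5 that $\gamma_*>0$, and that the set $\mathcal T$ of maximizers is a compact subset of $(0,1)$. The corresponding quantity for the signals is
\[
\Gamma=\max_\tau g_\mu(\tau).
\]
It is deterministic, and Lemma 2 gives $\Lambda/6\le\Gamma/\sqrt K\le20\Lambda$ when $s\le K/5$.

\begin{Thm}
Assume Conditions (3)--(5).
\begin{itemize}
\item[(a)] If $\limsup\Gamma/\sqrt K<\gamma_*$, then in probability the distance from $m/K$ to $\mathcal T$ tends to $0$, and $\FDP(\widehat S)$ and $\FDP(\widehat S^\circ)$ both tend to $1$.
\item[(b)] If $\liminf\Gamma/\sqrt K>\gamma_*$, then $\omega\to0$ in probability. Hence $\FDP(\widehat S)\le1/3+1/(3m)+o_P(1)$ and $\FDP(\widehat S^\circ)=o_P(1)$. Parts (a)--(c) of Theorem 3 also remain valid without Condition (2).
\item[(c)] If $s\to\infty$ and all signals equal $\Delta$, then $\Gamma\sim(2\sqrt2/3)\,n\Delta\sqrt s$. The limit of $\FDP(\widehat S)$ therefore jumps from $1$ to $1/3$ at
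\[
n\Delta=\frac{3\gamma_*}{2\sqrt2}\sqrt{\frac Ks}.
\]
\end{itemize}
\end{Thm}

The proof is in A.5. For comparison, Lemma 3 and a union bound show that all relevant features outrank all irrelevant ones, with probability tending to one, as soon as $n\Delta_{(s)}/\log K\to\infty$. The change-point needs a signal of order $\sqrt{K/s}$ in place of $\log K$. Moreover, since $\Delta_k\le2$, case (a) occurs whenever $n^2s=o(K)$, however strong the associations are. For instance, take $K=n^3$ and a fixed set of relevant features with fixed distributions. A constant threshold then recovers $S_T$ with probability tending to one, while the change-point rule selects a positive fraction of all $K$ features.

As an example, let $Y$ be uniform on two categories and let the irrelevant features be uniform on three. Then $F$ is the law of $\chi^2_2/6$, and $\mathcal T$ consists of the unique root in $(0,1)$ of
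\begin{equation}\label{root}
t-1-\log t=\frac{2(1-t)^2}{1+2t}
\end{equation}
(see A.6). Numerically, the root is $0.117$ and $\gamma_*\approx0.150$. With many equal signals, the transition occurs at $n\Delta\approx0.159\sqrt{K/s}$. Below it, the rule selects about $11.7\%$ of all features.

\section{Discussion and conclusions}
The change-point rule appears to have no tuning parameter, but the straight line in \eqref{rss} fixes one implicitly. When many signals dominate the noise, the rule behaves as a false discovery procedure with level $1/3$. Keeping the top two thirds of its selection removes almost all false discoveries, and it recovers the true model size when the signals are equal. Trimming does not help with the two other failures that we found. Signals of unequal strength can be missed, and in sufficiently sparse models the change-point follows the null distribution. In the latter situation, a threshold calibrated against the null distribution is preferable.

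Theorems 1--3 extend to the unbiased estimate $\widetilde\Delta_k$. For $n\ge4$, $\widetilde\Delta_k$ and $\widehat\Delta_k$ are the U- and V-statistics of one fourth-order kernel bounded by $2$ \cite{USP}, so that $n|\widetilde\Delta_k-\widehat\Delta_k|\le24$. The scores $n\widetilde\Delta_k+24$ are then nonnegative and satisfy Lemma 3 with different constants, and a common shift does not move the change-point. Theorem 1 also applies to other sorted nonnegative sequences, such as the eigenvalues in a scree plot.

Some questions remain open. Theorem 1 covers every local minimizer, but Theorems 2--4 concern the global one, which an iterative algorithm may fail to find. For $\rho>0$, we have only located the critical signal ratio between $(2-3\rho)^2$ and $4$. Finally, we have not studied the boundary case $\Gamma/\sqrt K\to\gamma_*$.

\section*{Appendix}
We write $\one_j$ for the indicator vector of the ranks $1,\dots,j$.

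\subsection*{A.1. Proof of Lemma 1}
Let $2\le j\le K-2$ and $N=K-j$. The formulas for simple linear regression give
\begin{equation}\label{left}
L_j(j)=\sum_{r=1}^j\frac{6r-2j-2}{j(j+1)}\,y_r,\qquad L_j(j+1)=\sum_{r=1}^j\frac{6r-2j-4}{j(j-1)}\,y_r,
\end{equation}
\begin{equation}\label{right}
R_j(j)=\sum_{i=1}^N\frac{4N+2-6i}{N(N-1)}\,y_{j+i}.
\end{equation}
The formulas in \eqref{left} also hold for $j=K-1$ and $j=K$. Since $y$ is nonincreasing, both lines have nonpositive slope. Hence for $\tau\le j+1$, $R_j(\tau)$ is at least the mean of $y_{j+1},\dots,y_K$, and so is nonnegative.

We first show that on $[j,j+1]$ the derivative $g_y'(\tau)$, taken one-sided at the endpoints, has the sign of $d=L_j(\tau)-R_j(\tau)$. On this interval $h_\tau(r)=(\tau-r)\one_j(r)$. Put $h=\bH h_\tau$ and $v=\bH\one_j$, so that $\partial h/\partial\tau=v$. The fit by two separate lines is the projection of $y$ onto the four-dimensional space spanned by the affine sequences, $\one_j$ and $h_\tau$. This fit equals $R_j+d\one_j+\beta h_\tau$ for some $\beta$. Thus $y$ and $dv+\beta h$ have the same inner products with $v$ and $h$, and
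\[
g_y'(\tau)=\frac{\langle y,v\rangle\|h\|^2-\langle y,h\rangle\langle v,h\rangle}{\|h\|^3}=d\cdot\frac{\|v\|^2\|h\|^2-\langle v,h\rangle^2}{\|h\|^3}.
\]
The last fraction is positive because $v$ and $h$ are linearly independent.

A local minimizer of RSS is a local maximizer of $g_y$ if $g_y(\widehat\tau)\ge0$, and a local minimizer of $g_y$ otherwise. Inequality \eqref{bal} is trivial for $m=2$. For $m\ge3$ there are three cases.

\emph{Case 1: $\widehat\tau$ is not an integer, or $\widehat\tau=m\le K-2$ and $g_y(m)<0$.} The right derivative at $\widehat\tau$ is nonnegative, so $L_m(m)\ge L_m(\widehat\tau)\ge R_m(\widehat\tau)\ge0$. By \eqref{left}, this is \eqref{bal}.

\emph{Case 2: $\widehat\tau=m$ and $g_y(m)\ge0$.} The left derivative is nonnegative, so $L_{m-1}(m)\ge R_{m-1}(m)\ge0$. By \eqref{left}, $\sum_{r<m}(3r-m-1)y_r\ge0$. The term with $r=m$ is also nonnegative.

\emph{Case 3: $\widehat\tau=K-1$ and $g_y(K-1)<0$.} The vector $h_{K-1}$ differs from the indicator of rank $K$ by an affine sequence, so $y_K<L_K(K)$. By \eqref{left} and $4K-2\le K(K+1)$, we obtain $\sum_{r<K}(3r-K-1)y_r>0$, which implies \eqref{bal}.

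Finally, if $g_y(\widehat\tau)>0$ and $m\le K-2$, the right derivative is nonpositive. Therefore
\[
L_m(m+1)\le L_m(\widehat\tau)\le R_m(\widehat\tau)\le R_m(m).\tag*{$\square$}
\]

\subsection*{A.2. Proof of Lemma 2}
The projection onto the affine sequences on $N\ge2$ consecutive points has diagonal entries at most $1/N+3(N-1)/\{N(N+1)\}\le4/N$. Hence all its entries are at most $4/N$ in absolute value, and an affine sequence of norm at most $1$ has entries at most $2/\sqrt N$ in absolute value. Let $\Pi$ be this projection for $N=K$, so that $\bH$ is the identity minus $\Pi$.

(a) Since $h_\tau$ has at most $j$ nonzero entries, $\|h_\tau\|_1\le\sqrt j\,\|h_\tau\|$. The bound on the entries of $\Pi$ gives
\begin{equation}\label{proj}
\|\Pi h_\tau\|_1\le4\|h_\tau\|_1,\qquad \|\Pi h_\tau\|^2\le\frac4K\|h_\tau\|_1^2\le\frac{4j}K\|h_\tau\|^2 .
\end{equation}
If $j\le K/8$, then $\|\bH h_\tau\|\ge\|h_\tau\|/\sqrt2$, and so $\|u_\tau\|_1\le5\sqrt{2j}\le8\sqrt j$. Otherwise $\|u_\tau\|_1\le\sqrt K\le8\sqrt j$. Because $(\tau-r)_+-(r-\tau)_+$ is affine in $r$, reversing the ranks also gives $\|u_\tau\|_1\le8\sqrt{K+1-\tau}$.

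As $u_\tau$ is affine on $\{1,\dots,j\}$, we have $|u_\tau(r)|\le2/\sqrt j$ there. Therefore
\[
|g_x(\tau)|\le\frac2{\sqrt j}\sum_{r\le j}x_r+8\sqrt j\,x_j\le\frac{10}{\sqrt j}\sum_{r\le j}x_r .
\]

(b) Fix an integer $1\le\sigma\le K/5$. Let $\ell=\Pi\one_\sigma$ and $\xi=\one_\sigma-\ell$. The line $\ell$ is nonincreasing and at most $4/5$. Since $\xi$ is orthogonal to the affine sequences,
\[
\Phi(\tau):=\langle\one_\sigma,\bH h_\tau\rangle=\sum_r\xi_r(\tau-r)_+=\sum_r\xi_r(r-\tau)_+ .
\]
Let $r_0$ be the last rank with $\ell(r_0)>0$. For $\tau\le\sigma+1$, the first sum gives $\Phi(\tau)\ge\|h_\tau\|_1/5$. For $\tau\ge r_0$, the second sum gives $\Phi(\tau)\ge0$. If $\sigma+1<r_0$, then $\Phi$ is concave on $[\sigma+1,r_0]$, because its slope changes there by $\xi_r=-\ell(r)<0$. Thus $\Phi\ge0$ everywhere.

Moreover, for integers $1\le i\le\sigma$,
\[
g_{\one_\sigma}(i+1)\ge\frac{\|h_{i+1}\|_1}{5\|h_{i+1}\|}=\frac15\sqrt{\frac{3i(i+1)}{2(2i+1)}}\ge\frac{\sqrt i}6 .
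\]
Writing $x=\sum_{\sigma\le K/5}(x_\sigma-x_{\sigma+1})\one_\sigma$, we obtain $g_x\ge0$ and $g_x(i+1)\ge\sqrt i\,x_i/6$. \hfill$\square$

\subsection*{A.3. Proof of Lemma 3}
Let $\pi$ be the joint probability table of $(X_k,Y)$, with margins $p$ and $q$. Then $\Delta_k^{1/2}$ is the Frobenius norm of $\pi-pq^\top$. Since $\widehat p\,\widehat q^{\,\top}-pq^\top=(\widehat p-p)\widehat q^{\,\top}+p(\widehat q-q)^\top$, the triangle inequality gives
\[
|\sqrt{T_k}-\sqrt{\theta_k}|\le\sqrt n\|\widehat\pi-\pi\|+\sqrt n\|\widehat p-p\|+\sqrt n\|\widehat q-q\| .
\]
Each of the three terms has second moment at most $1$, and changes by at most $\sqrt{2/n}$ when one observation is replaced. By the bounded differences inequality \cite{McDiarmid}, each exceeds $1+t$ with probability at most $e^{-t^2}$. This proves the tail bound. The moment bounds follow from $|T_k-\theta_k|\le2\sqrt{\theta_k}\,W+W^2$, where $W=|\sqrt{T_k}-\sqrt{\theta_k}|$. \hfill$\square$

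\subsection*{A.4. Proof of Theorem 3}
Let $e=y-\mu$ and $D=(\sum_{r\le m}e_r^2)^{1/2}$. For parts (a)--(c), we use Condition (2) only through
\begin{equation}\label{hyp}
\begin{gathered}
P\{g_y(\widehat\tau)\ge A/8\}\to1,\qquad D=o_P(A),\qquad \|e\|\sqrt{s/K}=o_P(A),\\
\liminf\Lambda>0,\qquad \Lambda\sqrt{K/s}\to\infty .
\end{gathered}
\end{equation}
These hold by \eqref{noise} and the proof of Theorem 2. The inequalities below are understood to hold with probability tending to one.

\emph{Part (a).} Lemma 2(a) and \eqref{hyp} give \eqref{mass}. Hence
\begin{equation}\label{mumass}
M_\mu:=\sum_{r\le m}\mu_r\ge M-\sqrt m\,D\ge\sqrt m\,A/160 .
\end{equation}
By \eqref{bal}, $\sum_{r\le m}(3r-m-1)\mu_r\ge-2m^{3/2}D$. Dividing by $M_\mu$, we have
\[
3\,\frac{\sum_{r\le m}r\mu_r}{M_\mu}\ge m+1-m\cdot o_P(1).
\]
The fraction on the left is at most $\bar r$, which proves (a). In particular $m\le2s\{1+o_P(1)\}$, so that $m\le K/2\le K-2$.

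\emph{The size of $m$ in parts (b) and (c).} Now $\kappa$ is bounded, and $\sqrt s\,\mu_s\le A\le\kappa\sqrt s\,\mu_s$. Since $M_\mu\le m\kappa\mu_s$, \eqref{mumass} gives $m\ge s/(160\kappa)^2$.

Let $L^\mu_m$ and $R^\mu_m$ be the two lines fitted to $\mu$ in place of $y$. By \eqref{left} and \eqref{right}, this replacement changes $L_m(m+1)$ by at most $8D/\sqrt m$, and $R_m(m)$ by at most $8\|e\|/\sqrt{K-m}$. Both bounds are $o_P(\mu_s)$ by \eqref{hyp}. Lemma 1 then yields
\begin{equation}\label{meet}
L^\mu_m(m+1)\le R^\mu_m(m)+o_P(\mu_s).
\end{equation}

Suppose $m<s$, and put $x=(s-m)/(K-m)\le s/K$. In part (b), $L^\mu_m(m+1)=\mu_s$. The coefficients in \eqref{right} are at most $4/N$, so $R^\mu_m(m)\le4x\mu_s\le4\mu_s/5$. This contradicts \eqref{meet}.

In part (c), we have $m\to\infty$. The positive coefficients of $L_m(m+1)$ in \eqref{left} sum to $4/3+o(1)$, and the negative ones to $-1/3+o(1)$. The first $s-m$ coefficients in \eqref{right} are positive and sum to $4x-3x^2+o(1)$, which is at most $4\rho-3\rho^2+o(1)$. Therefore
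\begin{align*}
L^\mu_m(m+1)-R^\mu_m(m)&\ge\frac43\mu_m-\frac13\mu_1-(4\rho-3\rho^2)\mu_m-o(\mu_s)\\
&\ge\frac{(2-3\rho)^2-\kappa}{3}\,\mu_s-o(\mu_s),
\end{align*}
which again contradicts \eqref{meet}. Thus $m\ge s$ in both parts.

For $m\ge s$ we have $R^\mu_m=0$, and \eqref{meet} becomes
\[
\frac{2(3\bar r-m-2)}{m(m-1)}\sum_{r\le s}\mu_r\le o_P(\mu_s).
\]
Since $\sum_r\mu_r\ge s\mu_s$ and $m\le3s$, this and part (a) give
\begin{equation}\label{size}
3\bar r-2-o_P(s)\le m\le3\bar r-1+o_P(s).
\end{equation}
In part (c), it follows that $m/(3\bar r)\to1$. In part (b), $3\bar r=(3s+3)/2$, so \eqref{size} is the stated bound on $|m-3s/2|$. That bound places the integer $2m+1-3s$ in $[-2\epsilon s,\,2+2\epsilon s]$, and hence $|m^\circ-s|\le2\epsilon s$.

\emph{The ranking in parts (b) and (c).} We have $\mu_s\ge\Lambda\sqrt{K/s}/\kappa\to\infty$. By Lemma 3 and Markov's inequality, the expected number of relevant scores below $\mu_s/2$ is at most $Cs/\mu_s=o(s)$. The expected number of irrelevant scores at or above $\mu_s/2$ is at most
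\[
\frac{CK}{\mu_s^4}\le\frac{C\kappa^4s^2}{\Lambda^4K}=o(s).
\]
Hence the top $s$ features include all but $o_P(s)$ members of $S_T$. Combined with the bounds on $m$ and $m^\circ$, this proves the remaining claims of (b), and $|S_T\setminus\widehat S|=o_P(s)$ in (c).

Lemma 3 also gives $\max_k|\sqrt{T_k}-\sqrt{\theta_k}|=O_P(\sqrt{\log K})$. If $\mu_s/\log K\to\infty$, the top $s$ features are therefore exactly $S_T$, and $m\ge s$ implies $S_T\subset\widehat S$.

\emph{Part (d).} Let $Y$ be uniform on two categories. Let the features be binary and conditionally independent given $Y$, with $P(X_k=Y\mid Y)=1/2+\delta_k$. Then $\Delta_k=\delta_k^2$. Take $K=n$, and any $s\le K/5$ with $s\to\infty$ and $s/K\to\rho$. Put $x=1/(1+\sqrt\kappa)$. Assign $\Delta_k=1/4$ to $\lceil xs\rceil$ features, and $\Delta_k=1/(4\kappa)$ to the other relevant ones. Then $\Lambda\ge\sqrt{ns}/(4\kappa)\to\infty$, and
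\[
\frac{\bar r}s\to\frac{1+(\kappa-1)x^2}{2\{1+(\kappa-1)x\}}=\frac1{1+\sqrt\kappa}.
\]
The claim follows from part (a). \hfill$\square$

\subsection*{A.5. Proof of Theorem 4}
Let $z\in\mathbb R^K$ consist of the irrelevant scores in decreasing order, followed by $s$ zeros. By Lemma 3, $\sum_rz_r^4=O_P(K)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{top}
\sum_{r\le j}z_r^2=o_P(K)\quad\text{for every deterministic sequence } j=o(K).
\end{equation}

\emph{Step 1: the null curve.} For an irrelevant feature, $\sqrt n(\widehat\pi-\widehat p\,\widehat q^{\,\top})$ equals, up to $o_P(1)$, a normalized sum of i.i.d.\ copies of $(\mathbf e_{X_k}-p)(\mathbf e_Y-q)^\top$, where $\mathbf e_i$ is the $i$th unit vector. For a pair as in Condition (5), the two summands are uncorrelated. By the central limit theorem, $(T_k,T_l)$ converges in distribution to two independent variables with law $F$. All such pairs have the same joint law, so Chebyshev's inequality shows that the empirical distribution function of $z$ converges to $F$ in probability at every point.

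It follows that the step function $\widetilde z(x)=z_{\lceil Kx\rceil}$ converges to $Q$ in measure, in probability. The fourth moment bound strengthens this to $\|\widetilde z-Q\|_{L^2}\to0$ in probability.

\emph{Step 2: the null contrast.} The function $\widetilde u_\tau(x)=\sqrt K\,u_\tau(\lceil Kx\rceil)$ has unit norm in $L^2(0,1)$, and
\[
g_z(\tau)/\sqrt K=\langle\widetilde z,\widetilde u_\tau\rangle=\langle Q,\widetilde u_\tau\rangle+o_P(1)
\]
uniformly in $\tau$. Suppose $\tau/K\to t\in(0,1)$. Then $\widetilde u_\tau$ converges in $L^2$ to the normalized residual $U_t$ of $(t-x)_+$ after projection onto the affine functions. Before normalization, this residual has squared norm
\[
\frac{t^3}3-\frac{t^4}4-12\Big(\frac{t^3}6-\frac{t^2}4\Big)^2=\frac{t^3(1-t)^3}3 .
\]
Hence $\langle Q,\widetilde u_\tau\rangle\to\langle Q,U_t\rangle=\gamma(t)$.

If $\tau/K$ tends to $0$ or $1$, Lemma 2(a) gives $\|\widetilde u_\tau\|_{L^1}\to0$. Approximating $Q$ in $L^2$ by bounded functions shows that $\langle Q,\widetilde u_\tau\rangle\to0$. Lemma 2(a) also gives $\|U_t\|_{L^1}\le8\sqrt{\min(t,1-t)}$, so $\gamma$ extends continuously to $[0,1]$ with $\gamma(0)=\gamma(1)=0$. By compactness,
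\begin{equation}\label{unif}
\sup_\tau\big|g_z(\tau)/\sqrt K-\gamma(\tau/K)\big|=o_P(1).
\end{equation}
If $\gamma$ vanished identically, differentiating its integral twice would give $Q^\perp=0$. This is impossible because $Q$ is unbounded. Thus $\gamma_*>0$, and $\mathcal T$ is a compact subset of $(0,1)$.

\emph{Step 3: adding the signals.} By passing to subsequences, we may assume that $\Lambda\to\infty$ or that $\Lambda$ is bounded. In the first case only part (b) can apply among (a) and (b), and it follows from Theorems 1--3. Assume from now on that $\Lambda$ is bounded.

Replacing the relevant scores by their population values changes the score vector by $o_P(\sqrt K)$ in norm, since
\[
\sum_{k\in S_T}E(T_k-\theta_k)^2\le C(s+A\sqrt s)=o(K).
\]
The resulting vector is a rearrangement of $(\mu_1,\dots,\mu_s,z_{s+1},\dots,z_{K-s},z_1,\dots,z_s)$. The squared distance from the latter to the nonincreasing vector $\mu+z$ is $2\sum_{r\le s}z_r^2$, which is $o_P(K)$ by \eqref{top}. Since sorting does not increase distances,
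\begin{equation}\label{add}
\|y-\mu-z\|=o_P(\sqrt K).
\end{equation}

Choose $\delta\to0$ so slowly that $s/(\delta K)\to0$. Lemma 2(a) gives $|g_\mu(\tau)|\le20A\sqrt{s/\lfloor\tau\rfloor}$, which is $o(A)$ uniformly for $\tau\ge\delta K$. By \eqref{unif} and \eqref{add}, uniformly on each range,
\begin{equation}\label{two}
g_y(\tau)=
\begin{cases}
g_\mu(\tau)+o_P(\sqrt K), & \tau\le\delta K,\\
\sqrt K\,\gamma(\tau/K)+o_P(\sqrt K), & \tau>\delta K .
\end{cases}
\end{equation}

\emph{Part (a).} Since $0\le g_\mu\le\Gamma$, \eqref{two} shows that $\widehat\tau>\delta K$ with probability tending to one, and that $|\gamma(\widehat\tau/K)|\to\gamma_*$ in probability. Thus $m/K$ approaches $\mathcal T$. In particular $s/m$ and $s/m^\circ$ tend to $0$, so both false discovery proportions tend to $1$.

\emph{Part (b).} Here $A$ and $\Gamma$ are both of order $\sqrt K$, so $g_\mu$ eventually attains its maximum in the first range. By \eqref{two}, with probability tending to one, $\widehat\tau\le\delta K$ and $g_y(\widehat\tau)=\Gamma+o_P(\sqrt K)\ge A/8$. Hence \eqref{mass} holds. The irrelevant features in $\widehat S$ have total score at most $\sum_{r\le m}z_r$, so \eqref{top} gives
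\[
\omega\le\frac{80}A\Big(\sum_{r\le\delta K}z_r^2\Big)^{1/2}=o_P(1).
\]
Theorem 1 yields the bounds on the false discovery proportions. Furthermore, \eqref{top} and \eqref{add} give $D=o_P(A)$ and $\|e\|=O_P(A)$. As $s/K\to0$, all of \eqref{hyp} holds, and the proof in A.4 applies.

\emph{Part (c).} The following computation is deterministic and does not require bounded $\Lambda$. We have $A=\|\mu\|=n\Delta\sqrt s$, and $g_\mu(\tau)=o(A)$ for $\tau\ge\delta K$ as above. For $\tau\le\delta K$, \eqref{proj} gives $g_\mu(\tau)=\langle\mu,h_\tau\rangle/\|h_\tau\|+o(A)$ uniformly. With $t=\tau/s$, Riemann sums give
\[
\frac{\langle\mu,h_\tau\rangle}{A\|h_\tau\|}=\phi(t)+o(1),\qquad
\phi(t)=\begin{cases}\sqrt{3t}/2, & t\le1,\\ \sqrt3\,(t-1/2)\,t^{-3/2}, & t\ge1.\end{cases}
\]
The approximation is uniform, because it is uniform for $t$ in compact subsets of $(0,\infty)$ and both the ratio and $\phi$ are at most $C\min(t^{1/2},t^{-1/2})$. The maximum of $\phi$ is $\phi(3/2)=2\sqrt2/3$, which gives the formula for $\Gamma$. The jump follows from parts (a) and (b) and Theorem 3(b). \hfill$\square$

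\subsection*{A.6. Derivation of Equation \eqref{root}}
The nonzero eigenvalues are $1/3$ and $1/3$ for the feature, and $1/2$ for the response. Hence $Q(x)=-\frac13\log x$ and $Q^\perp(x)=\frac13(-\log x-\frac52+3x)$. Integration gives
\[
\gamma(t)=\frac{\sqrt t\,(t-1-\log t)}{2\sqrt3\,(1-t)^{3/2}}>0 .
\]
The derivative $\gamma'(t)$ has the sign of $f(t)=t-1-\log t-2(1-t)^2/(1+2t)$. We have $f(0+)=\infty$, $f(1)=0$, and
\[
f'(t)=\frac{(1-t)(4t-1)}{t(1+2t)^2}.
\]
Thus $f$ has exactly one zero in $(0,1)$, and this zero is the unique maximizer of $\gamma$.

\begin{thebibliography}{99}
\bibitem{Baranowski} Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \textit{J. R. Stat. Soc. B} 81, 649--672.
\bibitem{USP} Berrett, T. B. and Samworth, R. J. (2021). USP: an independence test that improves on Pearson's chi-squared and the $G$-test. \textit{Proc. R. Soc. A} 477, 20210549.
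\bibitem{Cattell} Cattell, R. B. (1966). The scree test for the number of factors. \textit{Multivariate Behav. Res.} 1, 245--276.
\bibitem{FanLv} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \textit{J. R. Stat. Soc. B} 70, 849--911.
\bibitem{Feder} Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. \textit{Ann. Statist.} 3, 49--83.
\bibitem{Guo} Guo, X., Ren, H., Zou, C. and Li, R. (2023). Threshold selection in feature screening for error rate control. \textit{J. Amer. Statist. Assoc.} 118, 1773--1785.
\bibitem{Hinkley} Hinkley, D. V. (1969). Inference about the intersection in two-phase regression. \textit{Biometrika} 56, 495--504.
\bibitem{Huang} Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. \textit{J. Bus. Econom. Statist.} 32, 237--244.
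\bibitem{Hudson} Hudson, D. J. (1966). Fitting segmented curves whose join points have to be estimated. \textit{J. Amer. Statist. Assoc.} 61, 1097--1129.
\bibitem{Klusowski} Klusowski, J. M. and Tian, P. M. (2020). Nonparametric variable screening with optimal decision stumps. arXiv:2011.02683.
\bibitem{Liu} Liu, W., Ke, Y., Liu, J. and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. \textit{J. Amer. Statist. Assoc.} 117, 428--443.
\bibitem{Martino} Martino, L., Morgado, E. and San Mill\'an-Castillo, R. (2026). An index of effective number of variables for uncertainty and reliability analysis in model selection problems. arXiv:2602.21403.
\bibitem{McDiarmid} McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\bibitem{Muggeo} Muggeo, V. M. R. (2003). Estimating regression models with unknown break-points. \textit{Stat. Med.} 22, 3055--3071.
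\bibitem{Salvador} Salvador, S. and Chan, P. (2004). Determining the number of clusters/segments in hierarchical clustering/segmentation algorithms. In \textit{Proc. 16th IEEE Int. Conf. on Tools with Artificial Intelligence}, 576--584.
\bibitem{Zhang19} Zhang, Q. (2019). Independence test for large sparse contingency tables based on distance correlation. \textit{Statist. Probab. Lett.} 148, 17--22.
\bibitem{Zhang24} Zhang, Q. (2024). On the properties of distance covariance for categorical data: Robustness, sure screening, and approximate null distributions. arXiv:2403.17882.
\bibitem{Zhang26} Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
\bibitem{ZhuGhodsi} Zhu, M. and Ghodsi, A. (2006). Automatic dimensionality selection from the scree plot via the use of profile likelihood. \textit{Comput. Statist. Data Anal.} 51, 918--930.
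\end{thebibliography}
\end{document}
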